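# Projection Pursuit Learning: A Short Proof of the Error Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

How large is the error when a function of many variables is approximated by ridge functions in random directions? Zhao and Atkeson computed it exactly for a natural sampling scheme applied to the Laguerre and spherical harmonic basis of Gaussian $L^2$. Their formula shows that radial functions are easier for this scheme than harmonic functions. This paper proves the formula in full, directly from the definitions. Integration by parts shows that a basis element and a certain average of ridge functions have the same inner product with every polynomial of no greater degree. They are therefore equal, and the error is a variance.

## 1 Introduction

A projection pursuit learning network is a sum of ridge functions,

$$\hat f(\mathbf x)=\sum_{k=1}^N g_k(\eta_k^T\mathbf x),\qquad \mathbf x\in\mathbb R^d,\quad |\eta_k|=1. \tag{1}$$

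Donoho and Johnstone (1989) showed that, in the plane, such sums favor functions that vary slowly with angle. Zhao and Atkeson (manuscript; see also 1992) treated every dimension by drawing the directions uniformly from the sphere. Their main result, Theorem 1 below, gives the exact mean squared error for each element $J$ of an orthogonal polynomial basis.

The difficulty is to write $J$ as an average of Hermite ridge functions, with the correct constant. Up to normalization, this identity belongs to the singular value decomposition of the Gaussian weighted Radon transform (Davison, 1981). It and its relatives have been reached in several ways:

- Zhao and Atkeson apply the Funk–Hecke theorem and the Rodrigues rule for Gegenbauer polynomials. They then convert a Hermite polynomial to a Laguerre polynomial, expand it, evaluate beta integrals and sum the result. The norm of $J$ is a separate input.
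- Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) compute explicit harmonic decompositions of Hermite polynomials and Hermite tensors.
- For the related X-ray transform, Zou (2026) uses commuting differential operators and Schur's lemma, and then compares leading terms.
- On the unit ball, Xu (2007) derives the ridge representation of Petrushev (1998) from a complete orthonormal basis and the fact that a ridge polynomial reproduces boundary values.

The last argument is the closest to the one given here. Its Gaussian version would expand a Hermite ridge function in the whole basis. That requires Lemma 2 below, the orthogonality and norms of the basis elements, and the theorem that they span the polynomials.

The present proof works with a single $J$. The usual check that $J$ is orthogonal to polynomials of lower degree is carried one degree further. It then determines $J$ completely, and yields both the ridge representation and the norm. No Funk–Hecke theorem, spanning theorem, representation theory or identity between special functions is needed.

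The ingredients are classical. Lemma 1 uses the textbook orthogonality arguments for spherical harmonics and Laguerre polynomials (Müller, 1966; Szegő, 1975; Dunkl and Xu, 2001). Lemma 2 is a standard Gaussian identity, a form of which appears in Bortolotto, Ganacim and Oliveira (2026, Section 2). The final variance step is the usual Monte Carlo one, as in Zhao and Atkeson and in Barron (1993). The contribution is the short route obtained by comparing the two lemmas.

Section 2 works out two examples. Sections 3 and 4 state the two inner product formulas, and Section 5 compares them. Section 6 states the theorem, and Section 7 describes its dependence on dimension. The appendix contains all the proofs, which use none of the cited results.

## 2 Examples of Approximating Quadratics by Ridge Functions

Let $\eta$ be uniform on the unit sphere, and take norms under the standard Gaussian measure. The ridge function $h_\eta(\mathbf x)=(\eta^T\mathbf x)^2-1$ has squared norm $2$.

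**Example 1: a radial function.** Since $E(\eta^T\mathbf x)^2=|\mathbf x|^2/d$,

$$|\mathbf x|^2-d=E\,[\,d\,h_\eta(\mathbf x)\,]. \tag{2}$$

The left side has squared norm $2d$, and the term in brackets has squared norm $2d^2$. An average of $N$ independent terms therefore has relative mean squared error $(d-1)/N$.

**Example 2: a harmonic function.** Since $E\,\eta_1^2\eta_2^2=1/(d(d+2))$, where subscripts here denote coordinates,

$$x_1x_2=E\Big[\tfrac12 d(d+2)\,\eta_1\eta_2\,h_\eta(\mathbf x)\Big]. \tag{3}$$

The left side has squared norm $1$, and the term in brackets has mean squared norm $d(d+2)/2$. The relative error is now $(d(d+2)/2-1)/N$.

In general, too, all that is needed is a representation as a mean and the values of two norms.

## 3 The $L^2(\phi_d)$ Basis Elements

Let $d\ge2$, and put

$$\phi_d(\mathbf x)=(2\pi)^{-d/2}e^{-|\mathbf x|^2/2},\qquad \langle f,g\rangle=\int_{\mathbb R^d}fg\,\phi_d\,d\mathbf x,\qquad \|f\|^2=\langle f,f\rangle .$$

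The unit sphere $\Omega_d$ has surface measure $d\omega_d$ and area $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. With $D$ denoting differentiation, the Hermite and Laguerre polynomials are defined by

$$H_p(t)=e^{t^2/2}(-D)^pe^{-t^2/2},\qquad L_m^\alpha(u)=\frac{u^{-\alpha}e^{u}}{m!}\,D^m\big(u^{m+\alpha}e^{-u}\big). \tag{4}$$

Their leading terms are $t^p$ and $(-u)^m/m!$.

Fix integers $n,m\ge0$, and set $p=n+2m$ and $\alpha=n+d/2-1\ge 0$. Let $P$ be any real homogeneous harmonic polynomial of degree $n$ whose restriction $S=S_{nj}$ to the sphere satisfies $\int_{\Omega_d}S^2d\omega_d=1$. The basis element and the constant of Zhao and Atkeson are

$$J(\mathbf x)=J_{njm}(\mathbf x)=(-2)^m m!\,P(\mathbf x)\,L_m^\alpha(|\mathbf x|^2/2), \tag{5}$$

$$\lambda=\lambda_{nmd}=\frac{2^{p-1}\,m!\,\Gamma(n+m+d/2)}{\pi^{d/2}\,p!}. \tag{6}$$

For a polynomial $Q$ of degree at most $p$, write $Q_{[p]}$ for its homogeneous part of degree $p$, which may be zero. The polynomial $J$ has degree $p$, and $J_{[p]}=|\mathbf x|^{2m}P$ equals $S$ on the sphere.

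**Lemma 1** *For every polynomial $Q$ of degree at most $p$,*

$$\langle Q,J\rangle=\lambda\,p!\int_{\Omega_d}Q_{[p]}(\eta)\,S(\eta)\,d\omega_d(\eta). \tag{7}$$

*In particular, $\|J\|^2=\lambda\,p!$.*

## 4 Using One Direction

For a unit vector $\eta$, let $h_\eta(\mathbf x)=H_p(\eta^T\mathbf x)$. The inner product with this ridge function also depends only on $Q_{[p]}$.

**Lemma 2** *For every polynomial $Q$ of degree at most $p$,*

$$\langle Q,h_\eta\rangle=p!\,Q_{[p]}(\eta). \tag{8}$$

*In particular, $\|h_\eta\|^2=p!$.*

## 5 The Representation by All Directions

Integrating the right side of (8) against $\lambda S(\eta)$ gives the right side of (7). This observation replaces the special function calculation of the original proof.

**Lemma 3** *For every $\mathbf x\in\mathbb R^d$,*

$$J(\mathbf x)=\lambda\int_{\Omega_d}H_p(\eta^T\mathbf x)\,S(\eta)\,d\omega_d(\eta). \tag{9}$$

## 6 Using Uniformly Distributed Directions

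Let $\eta_1,\dots,\eta_N$ be independent uniform directions on $\Omega_d$, and let $E$ denote expectation over all of them. Sampling (9) gives the scheme

$$\hat J_{njm}(\mathbf x)=\frac{\omega_d\lambda_{nmd}}{N}\sum_{k=1}^N H_{n+2m}(\eta_k^T\mathbf x)\,S_{nj}(\eta_k). \tag{10}$$

**Theorem 1 (Zhao and Atkeson)** *For all $d\ge2$, $n,m\ge0$ and $N\ge1$, and every normalized spherical harmonic $S_{nj}$ of degree $n$, the average relative mean squared error of (10) is*

$$ARE=\frac{E\,\|J_{njm}-\hat J_{njm}\|^2}{\|J_{njm}\|^2}=\frac{\lambda_{nmd}\,\omega_d-1}{N}. \tag{11}$$

*For fixed $n+2m$, it is strictly increasing in $n$.*

Within a given degree, the harmonic elements ($m=0$) thus have the largest error. In even degree the radial element ($n=0$) has the smallest. In odd degree there is no radial element, and the minimum is at $n=1$.

Zhao and Atkeson's formula for general functions also follows. For each $n$, let the $S_{nj}$ be an orthonormal basis of the spherical harmonics of degree $n$.

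**Corollary 1** *Let $f=\sum c_{njm}J_{njm}$ in $L^2(\phi_d)$, with $\sum c_{njm}^2\|J_{njm}\|^2\lambda_{nmd}<\infty$. Then*

$$g(t,\eta)=\sum c_{njm}\lambda_{nmd}H_{n+2m}(t)S_{nj}(\eta)$$

*converges in $L^2(\phi_1(t)\,dt\,d\omega_d)$, and $\hat f(\mathbf x)=\frac{\omega_d}{N}\sum_{k=1}^N g(\eta_k^T\mathbf x,\eta_k)$ satisfies*

$$E\,\|f-\hat f\|^2=\frac1N\sum c_{njm}^2\|J_{njm}\|^2(\lambda_{nmd}\,\omega_d-1). \tag{12}$$

## 7 The Dependence on Dimension

Inserting the value of $\omega_d$ gives

$$\lambda_{nmd}\,\omega_d=\frac{2^m m!}{p!}\prod_{i=0}^{n+m-1}(d+2i). \tag{13}$$

For $(n,m)=(0,1)$ and $(2,0)$, this equals $d$ and $d(d+2)/2$, in agreement with Section 2. The rate $1/N$ is the same in every dimension, but the constant is not. For fixed $p$ it has order $d^{p/2}$ for a radial element and $d^p$ for a harmonic one.

## 8 Conclusion

When paired with a polynomial of degree at most $p$, a Hermite ridge function evaluates the part of degree $p$ at one point of the sphere. A basis element integrates that same part against a spherical harmonic. The basis element is therefore the corresponding integral of ridge functions, and the error formula is the variance of a sample from that integral.

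## 9 Appendix

**Proof of Lemma 1 (7):**

By linearity, assume that $Q$ is homogeneous of degree $k\le p$. Put $A(Q)=\int_{\Omega_d}QS\,d\omega_d$. On the sphere, the radial derivatives of $Q$ and $P$ are $kQ$ and $nP$. Since $\Delta P=0$, Green's identity gives

$$(k-n)\,A(Q)=\int_{|\mathbf x|<1}P\,\Delta Q\,d\mathbf x. \tag{14}$$

The right side is $0$ if $k<2$, and is $A(\Delta Q)/(k+n+d-2)$ otherwise. By induction on $k$, it follows that $A(Q)=0$ unless $k\in\{n,n+2,n+4,\dots\}$.

In polar coordinates,

$$\langle Q,J\rangle=\frac{(-2)^m m!}{(2\pi)^{d/2}}\,A(Q)\int_0^\infty r^{k+n+d-1}L_m^\alpha(r^2/2)\,e^{-r^2/2}\,dr .$$

If $A(Q)=0$, both sides of (7) vanish. So assume $k=n+2l$ with $0\le l\le m$. Substitute $u=r^2/2$, so that $r^{k+n+d-1}dr=(2u)^{\alpha+l}du$. Insert definition (4) and integrate by parts $m$ times:

$$\langle Q,J\rangle=\frac{2^{m+\alpha+l}}{(2\pi)^{d/2}}\,A(Q)\int_0^\infty (D^mu^l)\,u^{m+\alpha}e^{-u}\,du .$$

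There are no boundary terms, because the derivatives of $u^{m+\alpha}e^{-u}$ of order less than $m$ vanish at $0$ and decay exponentially.

If $l<m$, then $D^mu^l=0$ and $Q_{[p]}=0$, so (7) holds. If $l=m$, then $Q=Q_{[p]}$, the integral is $m!\,\Gamma(n+m+d/2)$, and the numerical factor in front is $2^{p-1}\pi^{-d/2}$. By (6), their product is $\lambda\,p!$. This proves (7). Taking $Q=J$ in (7) gives $\|J\|^2=\lambda\,p!$. ∎

**Proof of Lemma 2 (8):**

Let $\partial_\eta$ be the derivative in direction $\eta$. The density $\phi_d$ factors along $\eta$ and its orthogonal complement, so (4) gives $h_\eta\phi_d=(-\partial_\eta)^p\phi_d$. Integrating by parts $p$ times,

$$\langle Q,h_\eta\rangle=\int_{\mathbb R^d}(\partial_\eta^pQ)\,\phi_d\,d\mathbf x .$$

The polynomial $t\mapsto Q(\mathbf x+t\eta)$ has degree at most $p$, and its coefficient of $t^p$ is $Q_{[p]}(\eta)$. Hence $\partial_\eta^pQ$ is the constant $p!\,Q_{[p]}(\eta)$, which proves (8). For $Q=h_\eta$ we have $Q_{[p]}(\eta)=(\eta^T\eta)^p=1$. ∎

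**Proof of Lemma 3 (9):**

Let $F$ be the right side of (9). It is a polynomial of degree at most $p$. For every polynomial $Q$ of degree at most $p$, (8) and (7) give

$$\langle Q,F\rangle=\lambda\,p!\int_{\Omega_d}Q_{[p]}S\,d\omega_d=\langle Q,J\rangle .$$

Taking $Q=J-F$ yields $\|J-F\|^2=0$, so the two polynomials coincide. ∎

**Proof of Theorem 1:**

Let $Y_1,\dots,Y_N$ be independent copies of a random element $Y$ of $L^2(\phi_d)$ with $E\|Y\|^2<\infty$. The centered cross terms have mean zero, so

$$E\,\Big\|\frac1N\sum_{k=1}^NY_k-EY\Big\|^2=\frac{E\|Y\|^2-\|EY\|^2}{N}. \tag{15}$$

Take $Y=\omega_d\lambda\,S(\eta)\,h_\eta$ with $\eta$ uniform. The sample mean is then (10), and $EY=J$ by Lemma 3. Since $E\,S(\eta)^2=1/\omega_d$, the norms in Lemmas 1 and 2 give

$$E\|Y\|^2=\omega_d\lambda^2p!=\lambda\,\omega_d\,\|J\|^2 .$$

Dividing (15) by $\|J\|^2$ gives (11). Finally, for $m\ge1$, (6) gives

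$$\frac{\lambda_{n+2,\,m-1,\,d}}{\lambda_{nmd}}=\frac{n+m+d/2}{m}>1,$$

which is the monotonicity. ∎

**Proof of Corollary 1 (12):**

By (14), spherical harmonics of different degrees are orthogonal, so all the $S_{nj}$ are orthonormal. Given two distinct elements $J_{njm}$, apply (7) with $Q$ the one of smaller or equal degree. This shows that they are orthogonal, so $\|f\|^2=\sum c_{njm}^2\|J_{njm}\|^2$.

Let $Y_{njm}$ be the random element used for $J_{njm}$ in the preceding proof. By (8), Hermite ridge functions with the same direction and different degrees are orthogonal. Together with the orthonormality of the $S_{nj}$, this makes the $Y_{njm}$ orthogonal for the inner product $E\langle\cdot,\cdot\rangle$. Hence $Y=\sum c_{njm}Y_{njm}$ converges in mean square, and

$$E\|Y\|^2=\sum c_{njm}^2\|J_{njm}\|^2\lambda_{nmd}\,\omega_d .$$

For each $\eta$, the variable $\eta^T\mathbf x$ is standard normal. So this convergence is the stated convergence of $g$, and $Y=\omega_d\,g(\eta^T\mathbf x,\eta)$. Expectation is continuous under mean square convergence, so $EY=f$. Now (15) gives (12). ∎

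## 10 References

Barron, A. R. (1993) "Universal Approximation Bounds for Superpositions of a Sigmoidal Function". *IEEE Transactions on Information Theory*, 39, 930–945.

Bortolotto, C., Ganacim, F. and Oliveira, R. I. (2026) "Depth Separation for Neural Networks under Gaussian Measure". arXiv:2610.28800.

Davison, M. E. (1981) "A Singular Value Decomposition for the Radon Transform in n-Dimensional Euclidean Space". *Numerical Functional Analysis and Optimization*, 3, 321–340.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-Based Approximation and a Duality with Kernel Methods". *The Annals of Statistics*, 17, 58–106.

Dunkl, C. F. and Xu, Y. (2001) *Orthogonal Polynomials of Several Variables*. Cambridge University Press.

Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025) "Learning Single-Index Models via Harmonic Decomposition". arXiv:2506.09887.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026) "Statistical-Computational Trade-offs in Learning Multi-Index Models via Harmonic Analysis". arXiv:2602.09959.

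Müller, C. (1966) *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer.

Petrushev, P. P. (1998) "Approximation by Ridge Functions and Neural Networks". *SIAM Journal on Mathematical Analysis*, 30, 155–189.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Xu, Y. (2007) "Reconstruction from Radon Projections and Orthogonal Expansion on a Ball". arXiv:0705.1984.

Zhao, Y. and Atkeson, C. G. (1992) "Some Approximation Properties of Projection Pursuit Learning Networks". *Advances in Neural Information Processing Systems 4*.

Zhao, Y. and Atkeson, C. G. (manuscript) "Projection Pursuit Learning: Approximation Properties". MIT Artificial Intelligence Laboratory.

Zou, Y. J. (2026) "Gaussian-Weighted Normal Operators on Euclidean Space". arXiv:2605.02232.
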